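# Boosting with Tangles: Weak Cuts, Strong Clusters and Optimal Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangle theory concerns all cuts of a dataset, whereas tangle clustering sees only a few. Klepper et al. asked whether tangles can turn weak cuts into strong clusters, as boosting does for classifiers. We prove that they can. Suppose that a random cut has advantage $\gamma$ in telling apart any two cuts whose costs differ by more than $\varepsilon$. From $O(\gamma^{-2})$ such cuts, and without labels, we construct a set of cuts whose hierarchy of tangles agrees with that of all cuts, up to a shift of $\varepsilon$ in the order. The cost function is arbitrary, and the size of the set is bounded independently of the number of points. For submodular costs, a search that is linear in the number of points returns every persistent tangle and no spurious one. It is polynomial in $1/\gamma$ in models with a bounded number of latent classes. In general it needs $2^{O(\gamma^{-2})}$ cost evaluations, and we show that this exponent and the number of weak cuts are optimal. Finally, for every distribution and every square-integrable similarity, the tangles of a sample converge to those of the population at the optimal rate $n^{-1/2}$.

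## 1 Introduction

Tangles describe a cluster by orienting cuts towards it. They come from graph minor theory (Robertson and Seymour, 1991). Klepper et al. (2023) made them into a clustering method: generate some cuts heuristically, sort them by cost, and search for consistent orientations. As their main theoretical question, they ask whether this can be made a generic conversion of weak cuts into strong clusters. In this paper we give such a conversion.

To see the difficulty, consider a questionnaire answered by one homogeneous group. A question that splits the group in half can be oriented both ways, so the search reports two clusters. In the system of all cuts this would not happen, because other cuts would rule out these orientations. Klepper et al. call this the *gap problem*. Adding cuts does not obviously help, since each new cut can itself be oriented wrongly. A boosting theorem must therefore find the cuts that separate the real clusters, and also enough cuts to refute all the spurious ones.

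**What does a set of cuts need in order to have the right tangles?** We show that two properties suffice. It must approximate every *triple* of cuts. Moreover, any two approximations of the same cut must be joined within the set by small steps that barely increase the cost. Weighted votes of weak cuts provide the first property, and interpolation between votes provides the second. The same two properties relate a sample to its population.

Our contributions are the following.

- **Boosting.** Any weak source of cuts yields a bounded set of cuts with the same tangle hierarchy as all $2^{n-1}$ cuts, up to a small shift (Theorem 1).
- **Search without spurious tangles.** For submodular costs, a simple look-ahead rule removes every spurious tangle (Theorem 2).
- **Lower bounds.** Both the number of weak cuts and the worst-case number of cost evaluations are optimal, up to constants in the former and in the exponent of the latter (Theorem 3).
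- **Consistency.** Tangles are statistically consistent, at a dimension-free rate and without a cluster model (Theorem 6).

All proofs are in the appendix. The letter $C$ in a bound denotes an absolute constant, which may change between occurrences.

## 2 Tangles and weak cuts: Notation and definitions

A **cut system** consists of a probability space $(\Omega,\mu)$, a complement-closed family $\mathcal P$ of measurable sets, a real cost function with $c(A)=c(A^c)$, and a threshold $\eta\in[0,1)$. A **cut** is a pair $\{A,A^c\}$, and we usually name it by one side. Let $\mathcal P_\Psi=\{A\in\mathcal P:c(A)\le\Psi\}$.

**Definition 1 (Tangles).** A *tangle of order $\Psi$* is a set $\tau\subseteq\mathcal P_\Psi$ that contains exactly one side of each cut in $\mathcal P_\Psi$ and whose *agreement*
$$\operatorname{ag}(\tau)=\inf_{A_1,A_2,A_3\in\tau}\mu(A_1\cap A_2\cap A_3)$$
exceeds $\eta$. We put $\operatorname{ag}(\emptyset)=1$, and write $T(\Psi)$ for the set of tangles of order $\Psi$.

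A dataset $V$ of $n\ge2$ points carries the uniform measure. Its **true tangles** are those of the system of all subsets with $\eta=1/n$. The tangles of Klepper et al. with agreement parameter $a\ge2$ are those with $\operatorname{ag}(\tau)\ge a/n$.

Restriction to lower orders arranges the tangles in a hierarchy. We compare hierarchies as in topological persistence (Chazal et al., 2009).

**Definition 2 (Interleaving).** Two cut systems are *$(\varepsilon,\zeta)$-interleaved* if there are maps
$$F:T_1(\Psi+\varepsilon)\to T_2(\Psi),\qquad G:T_2(\Psi+\varepsilon)\to T_1(\Psi)\qquad(\Psi\in\mathbb R)$$
that commute with restriction, decrease agreement by at most $\zeta$, and have $GF$ and $FG$ equal to the restriction from order $\Psi+2\varepsilon$ to order $\Psi$.

Interleavings compose, and their parameters add. They also preserve the number of persistent clusters. Suppose that $T_1$ has exactly $\ell$ tangles throughout $[\Psi-2\varepsilon,\Psi+2\varepsilon]$, with bijective restrictions. Then $G:T_2(\Psi+\varepsilon)\to T_1(\Psi)$ is onto and $F:T_1(\Psi)\to T_2(\Psi-\varepsilon)$ is injective. Hence exactly $\ell$ tangles of the second system persist from order $\Psi-\varepsilon$ to order $\Psi+\varepsilon$.

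A **cutter** is a random cut of $V$, written as a function $h:V\to\{\pm1\}$. For functions on $V$, put
$$\langle f,g\rangle=\frac1n\sum_v f(v)g(v),\qquad \|g\|=|\langle g,1\rangle|+\mathbb E\,|\langle g,h\rangle|.$$

**Definition 3 (Weak cutter).** Let $0<\gamma\le1$. A cutter is *$(\varepsilon,\gamma)$-weak* for $c$ if, for all $A,B\subseteq V$,
$$|c(A)-c(B)|>\varepsilon\quad\Longrightarrow\quad\|1_A-1_B\|\ge\gamma .$$

To compare this with weak learning, regard $A$ as a labelling and $B$ as a guess. Then $1_A-1_B$ records the correct labels of the misclassified points. We ask for a small correlation with these labels, of either sign, whenever the mistakes matter for the cost. The weak cuts themselves need not be cheap. Section 4 shows that every graph with weights in $[0,1]$ has a weak cutter.

## 3 Algorithms for boosting cuts

Put $\delta=\gamma/32$ and $\kappa=\delta/50$. We assume $n\ge\kappa^{-2}$ in Theorems 1 and 2. Smaller datasets have only $2^{O(\gamma^{-2})}$ cuts in total.

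### 3.1 Constructing the set of cuts

Draw independent cuts $h_1,\dots,h_m$ from the cutter. Define
$$\varphi(v)=\Big(1,\frac{h_1(v)}{\sqrt m},\dots,\frac{h_m(v)}{\sqrt m}\Big),\qquad \Phi(f)=\frac1n\sum_v f(v)\varphi(v).$$
We call $\Phi(A)=\Phi(1_A)$ the **profile** of $A$. Note that $|\varphi(v)|^2=2$.

**Targets.** Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\frac1n\sum_v\varphi(v)\varphi(v)^\top$ that exceed $\kappa^2$. We call $k$ the **rank** of the drawn cuts. In an orthonormal eigenbasis, let $\mathcal N$ consist of the vectors $z$ whose first $k$ coordinates are integer multiples of $\kappa/\sqrt k$ with $\sum_{i\le k}z_i^2/\lambda_i\le1$, and whose other coordinates vanish.

**Votes.** Three cuts divide $V$ into eight cells, indexed by $b\in\{0,1\}^3$. For each target $(z_b)_b\in\mathcal N^8$, start with all weights $\theta_b=0$ and repeat
$$p_b(v)=\frac{\exp(\theta_b\cdot\varphi(v))}{\sum_{b'}\exp(\theta_{b'}\cdot\varphi(v))},\qquad e_b=z_b-\Phi(p_b),\qquad\theta_b\leftarrow\theta_b+e_b .$$
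Stop as soon as $|e|=(\sum_b|e_b|^2)^{1/2}\le12\kappa$. Discard the target if this takes more than $\kappa^{-2}$ rounds. Otherwise round $(p_b)$ to a partition $(V_b)$ by Lemma 8(a). The **base sides** are $\emptyset$, $V$, and all resulting sets $\bigcup_{b:b_i=1}V_b$ for $i=1,2,3$, with their complements.

**Bridges.** Take any two base sides whose profiles are at distance at most $3\delta$. Split their symmetric difference into $O(\delta^{-2})$ pieces of measure at most $\delta^2/2$. Switch the pieces one at a time, in the order given by Lemma 8(b). We call the resulting sequence of sets, and also the sequence of their complements, a **bridge**. Its profiles stay within $\delta$ of the segment between the profiles of its ends.

The **boosted system** $\mathcal P$ consists of the base sides and all sets on bridges, with threshold $\eta=2\delta$. Its construction uses neither labels nor costs.

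### 3.2 Orienting cuts with look-ahead

Fix $\Psi$, and let $O$ orient some of the cuts in $\mathcal P_\Psi$. Mark $V$ and the members of $O$. Then apply the following rule as long as it marks something new:

> If $A_1,A_2$ are marked, $A_3\in\mathcal P_{\Psi+\varepsilon}$, and $\mu(A_1\cap A_2\cap A_3)\le\eta$, then mark $A_3^c$.

We say that $O$ **survives** if no two complementary sets get marked. Orient the cuts of $\mathcal P_\Psi$ one after another, keeping only the orientations that survive. Let $L(\Psi)$ be the final list.

### 3.3 Theoretical guarantees

The first theorem states that the boosted system has no gap problem.

**Theorem 1 (Weak cuts recover all tangles).** *Let $c$ be any symmetric cost function on the subsets of $V$. Draw $m\ge64/\gamma^2$ cuts from an $(\varepsilon,\gamma)$-weak cutter, and let $k$ be their rank. Then*
$$|\mathcal P|\le\min\big\{(2/\gamma)^{Ck},\ 2^{C/\gamma^2}\big\}.$$
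*With probability at least $1-e^{-m\gamma^2/8}$, the system of all cuts and the boosted system are $(\varepsilon,\gamma/32)$-interleaved. The map from true tangles to tangles of $\mathcal P$ is restriction.*

For submodular costs, such as graph cuts, the look-ahead also removes the short-lived spurious tangles.

**Theorem 2 (No spurious tangles).** *Suppose in addition that $c$ is submodular. With the same probability, the following hold for all $\Psi$.*

1. *Every member of $L(\Psi)$ is the restriction of a true tangle of order $\Psi$.*
2. *Every true tangle of order $\Psi+2\varepsilon$ restricts to a member of $L(\Psi)$.*
3. *If two true tangles of order $\Psi+2\varepsilon$ differ on a cut of cost at most $\Psi-\varepsilon$, then their restrictions in $L(\Psi)$ differ.*

*All lists together require $|\mathcal P|$ cost evaluations, one eigendecomposition of size $m+1$, and $n\cdot\operatorname{poly}(m,|\mathcal N|)$ further real operations. The number $|\mathcal N|$ obeys the bound given for $|\mathcal P|$.*

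Thus boosting is polynomial in $1/\gamma$ when the rank is bounded. Without such a bound, exponential effort is unavoidable.

To state this, fix $\varepsilon=1/48$. Consider randomized algorithms that draw weak cuts, evaluate costs adaptively, and output a list of cuts. Let $Q$ bound the number of evaluations plus the length of the list. The algorithm *succeeds* if any two true tangles of order $1/8$ that differ on a cut of cost at most $1/16$ also differ on a listed cut. By Theorem 2 with $\Psi=1/12$, the boosted system succeeds.

**Theorem 3 (Both bounds are optimal).** *Let $\gamma$ be sufficiently small. Suppose that an algorithm succeeds with probability at least $1/2$ for every symmetric submodular cost and every $(1/48,\gamma)$-weak cutter. For an absolute constant $c_0>0$:*

1. *$Q\ge2^{c_0/\gamma^2}$ on arbitrarily large datasets, however many weak cuts are drawn.*
2. *If at most $c_0/\gamma^2$ weak cuts are drawn, then $Q\ge2^{c_0n}$ for all large even $n$.*

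## 4 Use Cases: Questionnaires, graphs and features

In this section $c(A)=n^{-2}\sum_{u\in A,v\notin A}s(u,v)$, for a symmetric similarity $s$ with values in $[0,1]$. This cost is submodular.

**Proposition 4 (Simple heuristics are weak cutters).** *The following hold for every $0<\varepsilon\le1$.*

1. ***Questionnaires.** Let $s(u,v)$ be the fraction of questions that $u$ and $v$ answer alike. A uniformly random question is $(\varepsilon,\varepsilon)$-weak.*
2. ***Arbitrary graphs.** The neighbourhood $\{v:s(u,v)\ge t\}$, for uniform $u\in V$ and $t\in[0,1]$, is $(\varepsilon,\varepsilon)$-weak.*
3. ***Two blocks.** Let $s$ equal $p$ inside each of two blocks and $q$ between them. A cut that labels each point by its block, independently and correctly with probability $(1+\beta)/2$ where $\beta>0$, is $(\varepsilon,\beta\varepsilon)$-weak.*
4. ***Features.** Let $V$ lie in the ball of radius $R$ about $0$ in $\mathbb R^d$, with $s(u,v)=e^{-|u-v|^2/2}$. Projection on a uniform direction, cut at a uniform point of $[-R,R]$, is $(\varepsilon,\varepsilon/(1+R\sqrt d))$-weak.*

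**Proposition 5 (Latent classes bound the rank).** *Suppose that $V$ consists of $\ell$ classes and the values $h_j(v)$ are independent, with means that depend only on $j$ and the class of $v$. If $m,n\ge C/\gamma^2$, then $k\le\ell$ with probability at least $1-2e^{-n}$.*

**Example (Two equal blocks).** Take item 3 with equal blocks, $p>3q$ and $n$ large. The two block majorities are tangles of order $q/4+3\varepsilon$ for all sufficiently small $\varepsilon$ (Klepper et al., 2023, Section 5.1). By Theorem 2, the search separates them by a cut of cost at most $q/4+\varepsilon$. If this cut misplaces fractions $x,y\le1/2$ of the two blocks, then
$$4\varepsilon\ge p\big(x(1-x)+y(1-y)\big)-q(x+y-2xy)\ge(p/2-q)(x+y).$$
So cuts with error $(1-\beta)/2$ are boosted to a cut with error at most $4\varepsilon/(p-2q)$. By Proposition 5, this takes $\operatorname{poly}(1/(\beta\varepsilon))$ cuts.

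## 5 Use Case: Sampled data

We now show that the true tangles of a dataset describe the population from which it was drawn.

### 5.1 Model

Let $(X,\mu)$ be an atomless standard probability space. A space with atoms can be replaced by its product with $[0,1]$. Draw $x_1,\dots,x_n$ independently from $\mu$. For $i<j$, observe
$$s_{ij}=s_{ji}=s(x_i,x_j,\xi_{ij}),$$
where the $\xi_{ij}$ are independent uniform noise variables and $s$ is measurable and symmetric in its first two arguments. Put $w(x,y)=\mathbb E\,s(x,y,\xi)$. The costs in the sample and in the population are
$$c_n(B)=\frac1{n^2}\sum_{i\in B,\,j\notin B}s_{ij},\qquad c(A)=\int_A\int_{A^c}w\,d\mu\,d\mu .$$
The sample system has all subsets of $\{1,\dots,n\}$ and $\eta=1/n$. The population system has all measurable sets and $\eta=0$.

### 5.2 Main result in the sampling setting

**Theorem 6 (Tangles are consistent).** *Suppose that $\mathbb E s_{12}^2\le\sigma^2$, where $\sigma>0$. The sample and the population are $(\varepsilon_n,\zeta_n)$-interleaved, for random variables with*
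$$\mathbb E\,\varepsilon_n\le C\sigma/\sqrt n,\qquad\mathbb E\,\zeta_n\le C/\sqrt n .$$
*For any set $A^*\subseteq X$ fixed in advance, the maps can be chosen to orient $A^*$ and $\{i:x_i\in A^*\}$ alike.*

*If $0\le s\le1$ and $t\ge0$, both parameters can be taken to be $(C+t)/\sqrt n$ with probability at least $1-e^{-2t^2}$. No estimator of the hierarchy has a uniformly faster rate, even for similarities in $\{0,1\}$.*

No smoothness, eigengap or separation is assumed, and the model may depend on $n$. For a random graph of edge density $\rho$ we can take $\sigma=\sqrt\rho$. The error relative to $\rho$ is then $O((n\rho)^{-1/2})$, which vanishes whenever the average degree diverges. This covers sparse block models and neighbourhood graphs of shrinking radius.

Composing Theorems 1 and 6 interleaves the boosted system of a sample with the population.

## 6 Related work

**Guarantees for tangle clustering.** Klepper et al. (2023) analyse three specific models. Their graph result uses all cuts of the expected graph, and their Gaussian result is also in expectation. Fluck et al. (2024) give conditions under which samples from Gaussian mixtures have distinct tangles. Theorem 6 applies to every distribution and also excludes additional persistent tangles.

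**Computing tangles.** Elbracht et al. (2020) work with partial sets of cuts and allow spurious tangles in their output. Grohe and Schweitzer (2015) compute all tangles of a fixed integer order in polynomial time. Korhonen and Oum (2026) prove that branch-width of connectivity functions is fixed-parameter tractable. In our use cases the unnormalized order can be quadratic in $n$. Lemma 10 is a form of the duality theorem of Robertson and Seymour, and we prove it by their uncrossing argument.

**Boosting and approximation.** The model for our question is Schapire (1990). The voting step follows logistic boosting (Friedman et al., 2000) and the simulation argument of Trevisan et al. (2009). Enumerating a low-dimensional space of cuts goes back to Frieze and Kannan (1999) and was used by Arora et al. (2010). Lemma 8 consists of classical arguments associated with Maurey and Kadets. The lower bound adapts the hidden-set method of Svitkina and Fleischer (2011).

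**Sampling and consistency.** Consistency is known for spectral clustering (von Luxburg et al., 2008) and for graphon cluster trees (Eldridge et al., 2016). Bender and Krauthgamer (2026), Bei and Wu (2026) and He (2026) obtained the rate $n^{-1/2}$ for the value of Max-Cut. Our sampling estimates are of the same kind. They use a spectral truncation, as He does, and a remainder bound like that of Rudelson and Vershynin (2007). We claim no novelty for the rate at which cut values converge. The new step is the passage from approximations of cuts to a correspondence between their consistent orientations.

## 7 Conclusion

Weak cuts determine the whole hierarchy of tangles, and the hierarchy of a sample determines that of the population, up to shifts that we have bounded. The errors are additive and the constants are large, so we do not propose the construction as a practical implementation. It remains open whether access to cheap cuts, for example from local search, permits a comparable theorem in polynomial time without a bound on the rank.

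# Appendix

## I Tools

### I.1 Transferring tangles

**Lemma 7 (Triples and walks suffice).** *Suppose that the sides of two cut systems are related by a notion of "match", and that complements of matched sides match. Assume the following for $\{i,j\}=\{1,2\}$.*

**(T)** *Every triple in $\mathcal P_i$ has a termwise matched triple in $\mathcal P_j$ whose intersection is larger in measure by at most $\zeta$. Moreover, there is $\eta_i'>\eta_i$ such that every triple with intersection of measure below $\eta_i'$ has a matched triple with intersection of measure at most $\eta_j$.*

**(W)** *Let $B\in\mathcal P_j$ and $\eta'>\eta_i$. Any two matches of $B$, possibly equal, are joined by a finite sequence in $\mathcal P_i$ whose members cost at most $c_j(B)+\varepsilon$ and whose consecutive symmetric differences have measure below $\eta'$.*

*Then the systems are $(\varepsilon,\zeta)$-interleaved. Both maps orient each side in the way its matches are oriented.*

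On a finite space, "below $\eta_i'$" and "below $\eta'$" can both be read as "at most $\eta_i$".

*Proof.* Let $\tau\in T_1(\Psi+\varepsilon)$ and $c_2(B)\le\Psi$. By (T), $B$ has a match. Use (W) with $\eta'=\operatorname{ag}(\tau)$ to join any two matches by a sequence $(A_t)$. The tangle $\tau$ orients all its members. It cannot contain both $A_t$ and $A_{t\pm1}^c$, because their intersection has measure below $\operatorname{ag}(\tau)$. So $\tau$ contains all matches of $B$ or none.

Put $B\in F\tau$ in the first case. Since complements match, $F\tau$ is an orientation. A triple matched to a triple of $F\tau$ lies in $\tau$. Hence (T) gives $\operatorname{ag}(F\tau)\ge\operatorname{ag}(\tau)-\zeta$. It also shows that no triple of $F\tau$ has intersection of measure below $\eta_2'$. Thus $F\tau$ is a tangle.

Define $G$ symmetrically. Both maps commute with restriction. Let $\tau$ have order $\Psi+2\varepsilon$, let $c_1(A)\le\Psi$, and let $B$ match $A$. Then $c_2(B)\le\Psi+\varepsilon$, and
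$$A\in GF\tau\iff B\in F\tau\iff A\in\tau .$$
The argument for $FG$ is the same. ∎

### I.2 Rounding and interpolation

A **soft partition** is a finite family of nonnegative measurable functions with sum $1$.

**Lemma 8 (Rounding and interpolation preserve profiles).** *Let $\Omega$ be atomless or uniform on $n$ points. Let $\varphi$ map $\Omega$ to a separable Hilbert space, with $R^2=\int|\varphi|^2<\infty$, and put $\Phi(f)=\int f\varphi$.*

*(a) For each soft partition $(f_b)$ with at most eight parts, there is a partition $(A_b)$ for which $\sum_b|\Phi(A_b)-\Phi(f_b)|$ is at most $3R/\sqrt n$ in the finite case, and as small as we wish in the atomless case.*

*(b) Split $A\triangle A'$ into finitely many pieces of measure at most $\beta$. The pieces can be switched one at a time so that the profile stays within $R\sqrt\beta$ of the segment from $\Phi(A)$ to $\Phi(A')$.*

*Proof.* (a) In the finite case, put each $v$ into $A_b$ independently with probability $f_b(v)$. Then $\mathbb E\sum_b|\Phi(A_b)-\Phi(f_b)|^2\le R^2/n$, and Cauchy–Schwarz gives the bound. Conditional expectations find such a partition in one pass over the points.

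In the atomless case, partition $\Omega$ into countably many sets $E$ on each of which $\varphi$ is within $t$ of a constant. Split each $E$ into parts of measures $\int_Ef_b$. The total error is at most $2t$.

(b) Let $v_j=\int_{E_j}(1_{A'}-1_A)\varphi$ for the pieces $E_j$. By Cauchy–Schwarz, $\sum_j|v_j|^2\le\beta R^2$. Subtract the average of the $v_j$ to get vectors $u_j$ with $\sum u_j=0$ and $\sum|u_j|^2\le\beta R^2$.

If the vectors used so far have sum $S$, the remaining ones have sum $-S$. One of them therefore has nonpositive inner product with $S$, and we use it next. Every partial sum then satisfies $|S|^2\le\beta R^2$. The current profile differs from a point of the segment by $S$. ∎

### I.3 Probabilistic inequalities

We use the inequalities of Hoeffding, McDiarmid and Efron–Stein, together with symmetrization and contraction (Boucheron et al., 2013). To state the last two, let $Z_i$ be independent variables and $\omega_i$ independent uniform signs. Put $\operatorname{Rad}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\sum_i\omega_if(Z_i)$. For either sign,
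$$\mathbb E\sup_{f\in\mathcal F}\ \pm\sum_i\big(f(Z_i)-\mathbb Ef(Z_i)\big)\le2\operatorname{Rad}(\mathcal F),\qquad\operatorname{Rad}(\{|f|:f\in\mathcal F\})\le\operatorname{Rad}(\mathcal F).\tag{1}$$
Since $\max(f,g)=(f+g+|f-g|)/2$, the pointwise maxima of two classes $\mathcal F,\mathcal G$ have complexity at most $\operatorname{Rad}(\mathcal F)+\operatorname{Rad}(\mathcal G)$.

## II Proofs

### II.1 Boosting

**Lemma 9 (Votes approximate every triple).** *For each soft partition $(f_b)_{b\in\{0,1\}^3}$ of $V$, some partition $(V_b)$ constructed in Section 3.1 satisfies $\sum_b|\Phi(V_b)-\Phi(f_b)|\le\delta$.*

*Proof.* In the eigenbasis, the coordinates of $\varphi$ are orthogonal functions on $V$, and their squared norms are the eigenvalues. Bessel's inequality gives $\sum_{\lambda_i>0}\Phi_i(f_b)^2/\lambda_i\le1$, where the sum runs over all nonzero eigenvalues. Hence the coordinates of $\Phi(f_b)$ beyond the first $k$ have total norm at most $\kappa$.

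Drop those coordinates and round the others towards zero. This gives $z_b\in\mathcal N$ with $|z_b-\Phi(f_b)|^2\le2\kappa^2$. The eight errors together have Euclidean norm at most $4\kappa$.

For this target, consider the potential
$$\Lambda(\theta)=\frac1n\sum_v\Big[\log\sum_b\exp(\theta_b\cdot\varphi(v))-\sum_bf_b(v)\,\theta_b\cdot\varphi(v)\Big]\ge0 .$$
It starts at $\log8$. Its gradient $(\Phi(p_b)-\Phi(f_b))_b$ is within $4\kappa$ of $-e$. Its second derivative in direction $e$ is an average over $v$ of variances of the numbers $e_b\cdot\varphi(v)$. Each such variance is at most $\frac12\sum_b(e_b\cdot\varphi(v))^2\le|e|^2$. So while $|e|>12\kappa$,
$$\Lambda(\theta+e)-\Lambda(\theta)\le-\tfrac12|e|^2+4\kappa|e|\le-24\kappa^2 .$$
The iteration therefore stops in time. When it does, $\sum_b|\Phi(p_b)-\Phi(f_b)|\le\sqrt8\cdot16\kappa$. Rounding adds at most $3\sqrt2\kappa$, and the total is below $50\kappa=\delta$. ∎

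Taking $f_{111}=f$ and $f_{000}=1-f$ shows that every $f:V\to[0,1]$ has its profile within $\delta$ of that of a base side.

**Proof of Theorem 1.**

*Size.* The cubes of side $\kappa/\sqrt k$ centred at the points of $\mathcal N$ have disjoint interiors. They lie in the ellipsoid with semiaxes $2\sqrt{\lambda_i}$, because $\sqrt{\lambda_i}>\kappa$. The unit ball has volume at most $(2\pi\mathrm e/k)^{k/2}$, so
$$|\mathcal N|\le\prod_{i\le k}\frac{9\sqrt{\lambda_i}}\kappa\le\min\{(13/\kappa)^k,\ \exp(6/\kappa^2)\}.$$
Here we used $\sum\lambda_i\le2$ and $9x\le\exp(3x^2)$ for $x\ge1$. The constant coordinate ensures $k\ge1$. Since $|\mathcal P|\le C\gamma^{-2}|\mathcal N|^{16}$, the size bound follows.

*Profiles control costs.* Let
$$Z=\sup_{g\in[-1,1]^V}\Big(\mathbb E|\langle g,h\rangle|-\frac1m\sum_j|\langle g,h_j\rangle|\Big).$$
By (1),
$$\mathbb EZ\le\frac2{mn}\sum_v\mathbb E\Big|\sum_j\omega_jh_j(v)\Big|\le\frac2{\sqrt m}\le\frac\gamma4 .$$
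Changing one $h_j$ changes $Z$ by at most $1/m$. By McDiarmid's inequality, $Z\le\gamma/2$ with the stated probability. On this event, $\|g\|\le\gamma/2+\sqrt2\,|\Phi(g)|$ for all $g\in[-1,1]^V$. Since $11\sqrt2\,\delta<\gamma/2$, weakness gives
$$|\Phi(A)-\Phi(B)|\le11\delta\quad\Longrightarrow\quad|c(A)-c(B)|\le\varepsilon.\tag{2}$$

From now on, distances between sets mean distances between their profiles. Match $A\subseteq V$ with $B\in\mathcal P$ if their distance is at most $3\delta$. This relation respects complements.

*Triples.* Given three subsets of $V$, apply Lemma 9 to their eight cells. We obtain three base sides, each within $\delta$ of the corresponding subset. The first coordinate of a profile is the measure, so the intersection grows by at most $\delta$. If it had measure at most $1/n$, it now has measure at most $2\delta=\eta$.

Conversely, a triple in $\mathcal P$ matches itself. If its intersection has measure at most $\eta$, delete the intersection from the first set. That set moves by at most $2\sqrt2\,\delta<3\delta$, and the intersection becomes empty. This proves (T).

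*Walks.* Let $A,A'\subseteq V$ match $B\in\mathcal P$. By Lemma 8(b), single-point switches lead from $A$ to $A'$ while staying within $3\delta+\sqrt{2/n}\le4\delta$ of $B$. By (2), all costs on the way are at most $c(B)+\varepsilon$.

Now let $B,B'\in\mathcal P$ match $A\subseteq V$. Every member of a bridge is within $4\delta$ of either end. We can thus move along a bridge from $B$ to a base side $B_0$ within $7\delta$ of $A$, staying within $11\delta$ of $A$. In the same way, move from $B'$ to a base side $B_0'$.

Subdivide the segment from $\Phi(B_0)$ to $\Phi(B_0')$ into steps of length at most $\delta$. Each subdivision point is the profile of a $[0,1]$-valued function, so it has a base side within $\delta$. At the ends we choose $B_0$ and $B_0'$ themselves. Consecutive base sides are within $3\delta$ of each other, and hence are joined by bridges. These bridges stay within $9\delta$ of $A$.

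Every step of the resulting walk has measure at most $\eta$, and (2) bounds all costs by $c(A)+\varepsilon$. This proves (W).

Lemma 7 now gives the interleaving. Each member of $\mathcal P$ matches itself, so $F$ is restriction. ∎

### II.2 Look-ahead

**Lemma 10 (Closed partial orientations extend).** *Let $c$ be symmetric and submodular, and let $\mathcal S=\{A\subseteq V:c(A)\le\Psi\}$. Suppose that $\mathcal U\subseteq\mathcal S$ contains $V$ and no two complementary sets. Suppose also that $A_3^c\in\mathcal U$ whenever $A_1,A_2\in\mathcal U$, $A_3\in\mathcal S$ and $|A_1\cap A_2\cap A_3|\le1$. Then $\mathcal U$ is contained in a true tangle of order $\Psi$.*

*Proof.* The complements of the members of $\mathcal U$ form a family $\mathcal A$ that contains $\emptyset$, omits $V$, and is closed under the rule
$$A,B\in\mathcal A,\quad Y\in\mathcal S,\quad|Y\setminus(A\cup B)|\le1\quad\Longrightarrow\quad Y\in\mathcal A.\tag{3}$$
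Enlarge $\mathcal A$ to a maximal subfamily of $\mathcal S$ with these properties. By (3), it has no two complementary members. If it contains a side of each cut in $\mathcal S$, the complements of its members form the required tangle.

Otherwise, choose an inclusion-minimal $M\in\mathcal S$ with $M,M^c\notin\mathcal A$. Then $M\neq\emptyset$. Every proper subset $Y\in\mathcal S$ of $M$ lies in $\mathcal A$, since $Y^c\in\mathcal A$ would imply $M^c\in\mathcal A$. Hence $\mathcal A\cup\{M\}$ is closed under taking subsets within $\mathcal S$.

By maximality, (3) derives $V$ from $\mathcal A\cup\{M\}$. So there is a rooted binary tree with labels $Y_t\in\mathcal S$, root label $V$, leaf labels in $\mathcal A\cup\{M\}$, and $|Y_t\setminus(Y_u\cup Y_w)|\le1$ whenever $u,w$ are the children of $t$. Among such labellings of this tree, choose one of least total cost, and subject to that of least total size.

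Suppose that $Y_u\not\subseteq Y_t$. If $c(Y_u\cap Y_t)\le c(Y_u)$, we can replace $Y_u$ by $Y_u\cap Y_t$. If not, submodularity gives $c(Y_u\cup Y_t)<c(Y_t)$, and we can replace $Y_t$ by $Y_u\cup Y_t$. Both contradict our choice.

Suppose that $Y_u\cap Y_w\ne\emptyset$. Symmetry and submodularity give
$$c(Y_u\setminus Y_w)+c(Y_w\setminus Y_u)\le c(Y_u)+c(Y_w).$$
We can thus delete the overlap from one of the two labels without increasing its cost, again a contradiction.

The labels of siblings are therefore disjoint subsets of their parent's label, so $M$ labels at most one leaf. All labels in a subtree without such a leaf lie in $\mathcal A$. As $V\notin\mathcal A$, there is exactly one such leaf.

Follow the path from the root to this leaf. At the root, $Y_t^c=\emptyset\in\mathcal A$. If the path goes from $t$ to $u$, with sibling $w$, then
$$Y_u^c\setminus(Y_t^c\cup Y_w)=Y_t\setminus(Y_u\cup Y_w).$$
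So (3) gives $Y_u^c\in\mathcal A$. At the leaf we obtain $M^c\in\mathcal A$, a contradiction. ∎

**Proof of Theorem 2.** Work on the event (2), with the matches defined above. The set $V$ has minimum cost, so we may assume $\Psi\ge c(V)$.

Let $O$ survive, and let $\mathcal U$ consist of the sets of cost at most $\Psi$ that have a marked match. The marking rule with $A_1=A_2$ passes marks along the walks in (W). Thus all matches of a member of $\mathcal U$ are marked. It follows that $\mathcal U$ has no two complementary members. By (T), it has the closure property of Lemma 10. It also contains $O$ and $V$. Hence $O$ extends to a true tangle of order $\Psi$. This proves item 1, for partial orientations as well.

A true tangle of order $\Psi+2\varepsilon$ restricts to a tangle of $\mathcal P$ of order $\Psi+\varepsilon$. That tangle contains $V$ and is closed under the marking rule. This proves item 2.

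For item 3, let $A$ distinguish the two tangles, with $c(A)\le\Psi-\varepsilon$. A match $B\in\mathcal P$ of $A$ has cost at most $\Psi$. Both $A$ and $B$ match $B$, so by (W) each tangle orients them alike.

Constructing $\mathcal P$ and tabulating its triple intersections takes $n\cdot\operatorname{poly}(m,|\mathcal N|)$ operations. After that, each survival test takes $\operatorname{poly}(|\mathcal P|)$ operations. By the tree-of-tangles theorem there are at most $n$ true tangles of any given order (Robertson and Seymour, 1991; see also Klepper et al., 2023, Appendix I.2). By the proof of item 1, at most $n$ orientations survive at any stage. Finally, $L(\Psi)$ changes only when $\Psi$ or $\Psi+\varepsilon$ passes the cost of a member of $\mathcal P$. ∎

### II.3 Lower bounds

**Proof of Theorem 3.** Let $z:V\to\{\pm1\}$ be balanced, and let $H=\{z=1\}$. For $A\subseteq V$, write $x=\mu(A\cap H)$ and $y=\mu(A\setminus H)$. Define
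$$r(A)=\min\big\{\tfrac12,\ \min(x,\tfrac9{32})+\min(y,\tfrac9{32})\big\},\qquad c_z(A)=r(A)+r(A^c)-\tfrac12 .$$
The function $r$ is a truncated monotone submodular function, so $c_z$ is symmetric and submodular. We need three facts about it.

First, if $|\langle1_A,z\rangle|=|x-y|\le1/16$, then $r(A)=\min(1/2,x+y)$, and likewise for $A^c$. In this case $c_z(A)$ equals $\bar c(A)=\min(\mu(A),\mu(A^c))$, which does not depend on $z$.

Second, $c_z(A)\ge\bar x:=\min(x,1/2-x)$. If $r(A)$ or $r(A^c)$ equals $1/2$, then $c_z(A)$ equals the other, which is at least $\bar x$. Otherwise, the two terms involving $x$ sum to at least $\bar x+1/4$, and those involving $y$ sum to at least $1/4$. The same bound holds for $y$. So the majorities of $H$ and of $H^c$ define two tangles of order $1/8$, each with agreement at least $1/8$. They differ on $H$, which has cost $1/16$. Every cut on which they differ has $|\langle1_A,z\rangle|\ge1/4$.

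Third, $r$ is $1$-Lipschitz in each of $x$ and $y$. Hence, with $g=1_A-1_B$,
$$|c_z(A)-c_z(B)|>\tfrac1{48}\quad\Longrightarrow\quad\max\{|\langle g,1\rangle|,|\langle g,z\rangle|\}>\tfrac1{96}.\tag{4}$$

By the first two facts, the algorithm can succeed only if its run with answers from $\bar c$ names a set with $|\langle1_A,z\rangle|>1/16$ among its first $Q$ sets. We bound the probability of this when $z$ is given by $\ell$ independent uniform signs, with $\ell$ even. Conditioning on balance multiplies the bound by at most $\ell+1$.

*Item 1.* Let $\ell$ be the largest even integer with $96\gamma\sqrt{2\ell}\le1$. Divide $V$ into $\ell$ equal groups, and let $z$ be constant on each. The cutter gives independent uniform signs to the groups. By Khintchine's inequality and Cauchy–Schwarz, $\mathbb E|\langle g,h\rangle|$ is at least the maximum in (4) divided by $\sqrt{2\ell}$. So the cutter is $(1/48,\gamma)$-weak.

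The cutter is independent of $z$. By Hoeffding's inequality, the success probability is at most $2(\ell+1)Q\exp(-\ell/512)$. This proves item 1.

*Item 2.* Take $\ell=n$ and $\beta=96\gamma\le1/2$. Let $h(v)=z(v)$ independently with probability $(1+\beta)/2$. Since $\mathbb E|\langle g,h\rangle|\ge\beta|\langle g,z\rangle|$, this cutter is $(1/48,\gamma)$-weak by (4).

Given $m$ weak cuts, the signs $z(v)$ are independent with means
$$M(v)=\tanh\Big(\operatorname{artanh}(\beta)\sum_jh_j(v)\Big).$$
If $m\le c_0/\gamma^2$ and $c_0$ is small, then $\mathbb E|M(v)|\le2\beta(\sqrt m+\beta m)\le1/64$. The $M(v)$ are independent, so the average of $|M(v)|$ is at most $1/32$ except with probability $\exp(-n/2048)$. On that event, each named set has $|\langle1_A,z\rangle|>1/16$ with conditional probability at most $2\exp(-n/2048)$. The success probability is therefore at most $(n+1)(2Q+1)\exp(-n/2048)$. ∎

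### II.4 Questionnaires, graphs and features

**Proof of Proposition 4.** Let $g=1_A-1_B$ and $(Wg)(u)=\langle g,s(u,\cdot)\rangle$. Then $c(A)-c(B)=\langle Wg,1-1_A-1_B\rangle$, so
$$|c(A)-c(B)|\le\frac1n\sum_u|\langle g,s(u,\cdot)\rangle|.\tag{5}$$

In item 1, $s(u,\cdot)=(1+\mathbb E[h(u)h])/2$. In item 2, $s(u,\cdot)=(1+\mathbb E[h\mid u])/2$. In both cases (5) is at most $\|g\|/2$.

In item 3, let $z$ be the block labelling. Then (5) is at most $|\langle g,1\rangle|+|\langle g,z\rangle|$. This is at most $\|g\|/\beta$, since $\mathbb Eh=\beta z$.

In item 4, $s(u,v)=\mathbb E\cos(\rho\,\theta\cdot(u-v))$, where $\theta$ is a uniform direction and $\rho\geq0$ is independent of it, with $\mathbb E\rho\le\sqrt d$. Every continuously differentiable $\psi$ on $[-R,R]$ satisfies
$$\psi(y)=\frac{\psi(-R)+\psi(R)}2+\frac12\int_{-R}^R\psi'(t)\operatorname{sign}(y-t)\,dt .$$
Apply this to $\psi(y)=\cos(\rho(\theta\cdot u-y))$ at $y=\theta\cdot v$. It bounds (5) by $|\langle g,1\rangle|+R\sqrt d\ \mathbb E|\langle g,h\rangle|$. ∎

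**Proof of Proposition 5.** The eigenvalues are the squared singular values of the matrix with rows $\varphi(v)/\sqrt n$. Its expectation has rank at most $\ell$. An $n\times m$ matrix with independent centred entries bounded by $2$ has norm at most $C(\sqrt n+\sqrt m)$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5). The singular value with index $\ell+1$ is therefore at most $C(m^{-1/2}+n^{-1/2})$, which is at most $\kappa$ under our assumption. ∎

### II.5 Sampled data

By scaling, assume $\sigma=1$. Put $w_x=w(x,\cdot)$ and $\varphi(x)=(1,w_x)\in\mathbb R\oplus L^2(\mu)$, so that $\int|\varphi|^2\le2$. The profiles are now
$$\Phi(A)=\int_A\varphi\,d\mu,\qquad\Phi_n(B)=\frac1n\sum_{i\in B}\varphi(x_i).$$
Call $A$ and $B$ **$t$-close** if $|\Phi(A)-\Phi_n(B)|\le t$ and $|\Phi(A^c)-\Phi_n(B^c)|\le t$.

**Lemma 11 (Close cuts have close costs).** *There is a random variable $K\geq0$ with $\mathbb EK\le24/\sqrt n$ such that, for all $t$ and all $t$-close $A,B$,*
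$$|c(A)-c_n(B)|\le K+n^{-1/2}+2t+\sqrt n\,t^2 .$$

*Proof.* Let $W$ be the Hilbert–Schmidt operator with kernel $w$. Let $\Pi$ project onto its eigenvectors with eigenvalue larger than $n^{-1/2}$ in absolute value. Let $S$ invert $W$ on the range of $\Pi$ and vanish on its orthogonal complement. The norm of $S$ is at most $\sqrt n$.

The function $w'(x,y)=\langle w_x,Sw_y\rangle$ is the kernel of $W\Pi$. The remainder $w''=w-w'$ has operator norm at most $n^{-1/2}$, and its $L^2$ norm is at most that of $w$. Put
$$r_{ij}=s_{ij}-w'(x_i,x_j),\qquad K=\frac1{n^2}\max_B\Big|\sum_{i\in B,\,j\notin B}r_{ij}\Big| .$$
The noise $s_{ij}-w(x_i,x_j)$ is orthogonal to all functions of $(x_i,x_j)$, so $\mathbb Er_{ij}^2\le1$.

Let $u,u',v,v'$ be the $L^2$ components of the profiles of $B,B^c,A,A^c$. Then
$$|c_n(B)-\langle u,Su'\rangle|\le K,\qquad|c(A)-\langle v,Sv'\rangle|\le n^{-1/2}.$$
The vectors $Sv=\Pi1_A$ and $Sv'=\Pi1_{A^c}$ have norm at most $1$. Consequently
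$$\langle u,Su'\rangle-\langle v,Sv'\rangle=\langle u-v,Sv'\rangle+\langle Sv,u'-v'\rangle+\langle u-v,S(u'-v')\rangle$$
has absolute value at most $2t+\sqrt n\,t^2$.

It remains to bound $\mathbb EK$. A uniformly random subset $I$ contains $i$ and omits $j$ with probability $1/4$. Hence $K\le4n^{-2}\,\mathbb E_IM_I$, where
$$M_I=\sup_{a\in[-1,1]^I}\sum_{j\notin I}\Big|\sum_{i\in I}a_ir_{ij}\Big| .$$
Fix $I$, and let $\mathbb E'$ denote expectation conditional on $(x_i)_{i\in I}$. The columns $(r_{ij})_{i\in I}$ for $j\notin I$ are conditionally independent and identically distributed. By (1),
$$\mathbb E'M_I\le n\sup_a\mathbb E'\Big|\sum_ia_ir_{ij}\Big|+2\sum_i\mathbb E'\Big|\sum_j\omega_jr_{ij}\Big| .$$
The last term has expectation at most $2n^{3/2}$.

In the first term, split $r_{ij}$ into the noise and $w''(x_i,x_j)$. Given all points, the noise terms are independent and centred. Their contribution to the supremum is at most the square root of the sum of their conditional second moments, which has expectation at most $\sqrt n$. The contribution of $w''$ is at most
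$$\sup_a\Big|\sum_ia_iw''_{x_i}\Big|=\sup_{|\theta|\le1}\sum_i|\langle\theta,w''_{x_i}\rangle| .$$
Each summand has mean at most $n^{-1/2}$. By (1), the supremum has mean at most $3\sqrt n$. Altogether $\mathbb EM_I\le6n^{3/2}$. ∎

**Proof of Theorem 6.**

*Approximating partitions.* Define
$$D=\sup_{|\theta_b|\le1}\Big|\frac1n\sum_i\max_b\langle\theta_b,\varphi(x_i)\rangle-\int\max_b\langle\theta_b,\varphi\rangle\,d\mu\Big|,$$
where $b$ runs over $\{0,1\}^3$. The linear functions $\langle\theta,\varphi\rangle$ with $|\theta|\le1$ have complexity at most $\sqrt{2n}$. By (1) and the bound for maxima, $\mathbb ED\le32\sqrt{2/n}$. Replacing $x_i$ by $x_i'$ changes $D$ by at most $(|\varphi(x_i)|+|\varphi(x_i')|)/n$. The Efron–Stein inequality gives $\operatorname{Var}D\le4/n$.

Fix any nonempty set of cell indices. In either space, the tuples of profiles of soft partitions with these indices form a convex set. Its support function is the mean of $\max_b\langle\theta_b,\varphi\rangle$ over that space. For the norm $\sum_b|z_b|$, the two support functions differ by at most $D$ on the dual unit ball. By the separation theorem, each point of one convex set is at distance at most $D$ from the other set.

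Let $r^2=n^{-2}\sum_i|\varphi(x_i)|^2$, so that $r>0$. Let $D^*$ be the least $t$ for which $A^*$ and $\{i:x_i\in A^*\}$ are $t$-close. Both $r^2$ and $(D^*)^2$ have expectation at most $2/n$. Hence
$$\zeta_n=D+D^*+6r\quad\text{satisfies}\quad\mathbb E\zeta_n^2\le C/n .$$
Match a population cut with a sample cut if they are $\zeta_n$-close. In particular, $A^*$ matches $\{i:x_i\in A^*\}$.

*Triples.* Take the eight cells of a triple in either space. Approximate them within $D+r$ by a soft partition of the other space, and round it by Lemma 8(a). The total error over all cells is at most $D+4r$. The corresponding unions of cells form a matched triple, and the measure of the intersection changes by at most $\zeta_n$.

Suppose that the original intersection is at most one sample point, or a population set of measure below $r^2/2$. Its profile then has norm at most $r$. Move it into the cell $000$, at a total error of at most $2r$, and approximate using only the seven indices other than $111$. This gives a matched triple with empty intersection. So (T) holds.

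*Walks.* Join two matches of a given cut by Lemma 8(b). Use single points in the sample and sufficiently small pieces in the population. Every intermediate set is $(\zeta_n+r)$-close, and hence $2\zeta_n$-close, to the given cut. By Lemma 11, (W) holds with
$$\varepsilon_n=K+n^{-1/2}+4\zeta_n+4\sqrt n\,\zeta_n^2 .$$
Its expectation is at most $C/\sqrt n$. Lemma 7 proves the first two assertions.

*Concentration.* Let $0\le s\le1$, and let $\Delta$ be the infimum of all $\varepsilon$ for which there is an $(\varepsilon,\varepsilon)$-interleaving. Composition with restriction enlarges the parameters of an interleaving, so $\mathbb E\Delta\le C/\sqrt n$.

Two cost functions on the sample that differ by at most $t$ everywhere are $(t,0)$-interleaved by restriction. Thus $\Delta$ is $1$-Lipschitz in $c_n$. Changing one of the $n$ independent blocks $(x_i,(\xi_{ji})_{j<i})$ changes every cost by at most $1/n$. McDiarmid's inequality gives the tail bound.

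*Optimality.* Let $X=\{0,1\}\times[0,1]$, with a first coordinate that equals $1$ with probability $p>0$ and an independent uniform second coordinate. Let $s$ be the product of the first coordinates. A set containing mass $u$ of $\{1\}\times[0,1]$ has cost $u(p-u)$.

For $\Psi<2p^2/9$, each cut of cost at most $\Psi$ has a side with $u\le u_0$, for some fixed $u_0<p/3$. The opposite sides form a tangle. For $\Psi\ge2p^2/9$, each set with $u\le p/3$ can be reached from $\emptyset$ by arbitrarily small steps through sets of cost at most $\Psi$. Every tangle would therefore contain its complement. Three such sets cover $X$, so there is no tangle.

The supremum of the orders of tangles is thus $2p^2/9$. An interleaving with shift $\varepsilon$ changes this supremum by at most $\varepsilon$. Estimating the hierarchy therefore estimates $p^2$ from $n$ Bernoulli trials, and for $p\in[1/2,3/4]$ the minimax error of that problem has order $n^{-1/2}$. ∎
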